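# The Integral Minimax Condition and the Minimum Principle: A Proof Without Convexification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mayne and Vinter compared the minimum principle with two optimality conditions that arise in the analysis of algorithms: the first-order minimax condition and its integral form. Their setting is a fixed-time problem with a given initial state, a compact control set, dynamics that are smooth and of linear growth in the state, and smooth endpoint and pathwise inequality constraints. They showed that the integral condition is equivalent to the minimum principle. The pointwise condition is strictly weaker when there are no state constraints, and incomparable when there are. We give a shorter and more elementary proof of these results, under the same hypotheses. The multipliers are read off from a near-minimizer of a finite sum of squares, by adding up the inequalities supplied by single needle variations. No convexity theorem, separation theorem, minimax theorem or variational principle is used. The same argument shows, without relaxed controls, that minimizers satisfy the integral condition and hence the minimum principle.

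**Keywords** Optimal control · Minimum principle · Minimax conditions · State constraints · Needle variations

**Mathematics Subject Classification** 49K15 · 49K35

## 1 Introduction

A descent algorithm for constrained optimal control stalls when none of its trial variations improves the cost and all the active constraints to first order. This test involves no Lagrange multipliers, and one would like to know how it compares with the minimum principle. For the strong variation algorithms of Mayne and Polak [8, 11], the test is a pointwise *first-order minimax condition*. An integral form of it is implicit in the work of Pytlak and Vinter [12] on state constrained problems.

Mayne and Vinter [9, Thms. 5.1 and 7.4] determined all the relations between these two conditions and the minimum principle. The substantial step is to produce multipliers from the integral condition. For this they take the closed convex hull in $L^1$ of the set of velocity perturbations, use its weak compactness, and apply an infinite-dimensional minimax theorem. The passage to the convex hull needs a further ingredient, since a maximum of linear functions can be nonnegative on a set without being so on its convex hull. What justifies it is a fact of Lyapunov type, left implicit in [9]: the set of perturbations is weakly dense in its closed convex hull.

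One can also obtain the multipliers by applying a standard proof of the minimum principle to the linearized problem. The classical method convexifies by chattering or by Lyapunov's theorem, separates convex sets in a space of continuous functions, and represents the separating functional by a measure [5, 13]. A second method combines Ekeland's principle with needle variations spread over specially constructed sets [7]; Bourdin [3] gives a detailed account for state constraints. For endpoint constraints, Korytowski [6] and Dmitruk and Osmolovskii [4] use packets of needles, a finite-dimensional multiplier rule and a compactness argument. Each method first constructs variations whose first-order effects can be mixed, and then invokes a theorem that supplies multipliers.

Our proof does without both steps. We nearly minimize a sum of squared constraint violations, and compare the near-minimizer with an arbitrary control on each of $N$ equal subintervals, one at a time. When the $N$ inequalities are added, the linear terms give the multiplier inequality and the errors total $O(1/N)$. The violations themselves are the multipliers. The only limit theorem for measures that we need is Helly's selection theorem, which reduces to the Bolzano–Weierstrass theorem when there are no state constraints.

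The ingredients have precedents. Reading multipliers off a quadratic penalty is the method of McShane [10], and shifted penalties like ours are usual in proofs based on Ekeland's principle [3, 7]. Seeking descent on a small set of times is the idea behind strong variation algorithms [8, 11]. That a sum of many small nonconvex terms is almost convex underlies the duality gap estimates of Aubin and Ekeland [1]; Bonnans et al. [2] obtain $O(1/N)$ estimates for smooth functions of such sums by randomization. Our contribution is the way these ideas are combined in Lemma 3.1, which we have not found in the literature. The theorems are known, and the two examples are those of [9], the first one rescaled.

The main result is Theorem 5.1. Its proof uses only Lemma 3.1 and the examples. A second aim is to show that the same lemma replaces relaxation in the proof that the conditions are necessary, and this is done in Sect. 4.

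## 2 Problem Formulation

We study the problem

$$
(S)\quad\begin{cases}
\text{Minimize } g_0(x(1)) \text{ over absolutely continuous } x \text{ and measurable } u \text{ with}\\
\dot x(t)=f(x(t),u(t)),\quad u(t)\in\Omega\quad\text{a.e. } t\in[0,1],\qquad x(0)=x_0,\\
g_j(x(1))\le 0,\quad j=1,\dots,r,\\
h_k(x(t))\le 0,\quad t\in[0,1],\ k=1,\dots,N_s.
\end{cases}
$$

The case $N_s=0$, without state constraints, is called (P). A pair $(x,u)$ meeting all the constraints is an *admissible process*. The hypotheses, in force throughout, are those of [9]:

**(H1):** $\Omega\subset\mathbb R^m$ is compact, and the functions $g_j,h_k:\mathbb R^n\to\mathbb R$ are continuously differentiable.

**(H2):** $f$ is differentiable in $x$, both $f$ and $\nabla_xf$ are continuous on $\mathbb R^n\times\Omega$, and $|f(x,v)|\le c(1+|x|)$ there for some $c>0$.

Let $\mathcal U$ be the set of measurable functions $u:[0,1]\to\Omega$. Each $u\in\mathcal U$ determines a unique trajectory $x_u$ starting at $x_0$. By Gronwall's inequality, all these trajectories lie in one closed ball $B$.

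*Notation:* The Euclidean norm is $|\cdot|$, and $y^+$ is the componentwise positive part of a vector $y$. Fix an admissible process $(\bar x,\bar u)$, and add a constant to $g_0$ so that $g_0(\bar x(1))=0$. Let $S(t,s)$ be the transition matrix of $\dot y=\nabla_xf(\bar x(t),\bar u(t))y$, and put
$$\Delta f(t,v):=f(\bar x(t),v)-f(\bar x(t),\bar u(t)).$$

We label the cost and all the constraints by the points of one compact metric space, a disjoint union of finitely many points and intervals:
$$K:=\{0,\dots,r\}\cup\big(\{1,\dots,N_s\}\times[0,1]\big).$$
Each $a\in K$ has a function $\varphi_a$ and a time $\tau_a$. These are $(g_j,1)$ if $a=j$, and $(h_k,s)$ if $a=(k,s)$. Define

$$
\begin{aligned}
c_a&:=\varphi_a(\bar x(\tau_a))\le 0, & A&:=\{a\in K: c_a=0\},\\
p_a(t)&:=S^T(\tau_a,t)\nabla\varphi_a(\bar x(\tau_a)), & A(t)&:=\{a\in A:\tau_a\ge t\},
\end{aligned}
$$
$$L_a(u):=\int_0^{\tau_a}\Delta f(t,u(t))\cdot p_a(t)\,dt .$$

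The active sets $A$ and $A(t)$ are compact and contain the cost index $0$. The function $\Delta f$ is bounded, and $\tau_a$ and $p_a(t)$ are uniformly continuous in $(a,t)$. Hence the functions $a\mapsto L_a(u)$, $u\in\mathcal U$, are equicontinuous.

A Borel probability measure $\mu$ on $A$ has the *costate*
$$p^\mu(t):=\int_{A(t)}p_a(t)\,d\mu(a).$$
By Fubini's theorem,
$$\int_A L_a(u)\,d\mu(a)=\int_0^1\Delta f(t,u(t))\cdot p^\mu(t)\,dt\qquad\text{for all }u\in\mathcal U.\tag{1}$$

## 3 Analytical Tools

*1. A Multiplier Lemma.* All multipliers in this paper come from the following result.

**Lemma 3.1** *Let $X$ be a nonempty compact metric space. For $a\in X$ and $u\in\mathcal U$, let*
$$F_a(u)=\int_0^1\ell_a(t,u(t))\,dt,$$
*where the integrands are measurable and bounded in absolute value by one constant $M$. Assume that the functions $a\mapsto F_a(u)$, $u\in\mathcal U$, are equicontinuous, and that*
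$$\max_{a\in X}F_a(u)\ge0\quad\text{for all }u\in\mathcal U.$$
*Then there is a Borel probability measure $\mu$ on $X$ such that*
$$\int_XF_a(u)\,d\mu(a)\ge0\quad\text{for all }u\in\mathcal U.$$

*Proof* Fix $\varepsilon>0$. By equicontinuity and compactness, there are $a_1,\dots,a_q\in X$ such that $\max_jF_{a_j}(u)\ge-\varepsilon$ for all $u$. The vector
$$y(u):=\big(F_{a_j}(u)+2\varepsilon\big)_{j=1}^q$$
therefore satisfies $|y(u)^+|\ge\varepsilon$ for all $u$. Put $C:=2M\sqrt q$ and take an integer $N\ge(1+C^2)/(2\varepsilon^2)$. Choose $u^*\in\mathcal U$ that minimizes $|y(u)^+|^2$ to within $N^{-2}$, and set $w:=y(u^*)^+$.

Take any $u\in\mathcal U$, and divide $[0,1]$ into $N$ equal intervals. Let $u_i$ equal $u$ on the $i$th interval and $u^*$ elsewhere. Since the $F_a$ are integrals, the increments $z_i:=y(u_i)-y(u^*)$ satisfy
$$|z_i|\le C/N,\qquad \sum_{i=1}^Nz_i=y(u)-y(u^*).$$
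We have $y(u_i)\le w+z_i$ componentwise, so
$$|w|^2-N^{-2}\le|y(u_i)^+|^2\le|w+z_i|^2\le|w|^2+2\,w\cdot z_i+C^2N^{-2}.$$
Cancel $|w|^2$ and sum over $i$. Since $w\cdot y(u^*)=|w|^2\ge\varepsilon^2$, this gives
$$w\cdot y(u)\ \ge\ |w|^2-\frac{1+C^2}{2N}\ \ge\ 0 .$$

Let $\mu_\varepsilon$ be the probability measure with masses proportional to $w_j$ at the points $a_j$. It does not depend on $u$, and the last inequality says that $\int F_a(u)\,d\mu_\varepsilon(a)\ge-2\varepsilon$. Probability measures on a compact metric space are weak\* sequentially compact, so some sequence $\mu_{\varepsilon_i}$ with $\varepsilon_i\downarrow0$ converges to a probability measure $\mu$. Since $a\mapsto F_a(u)$ is continuous, $\mu$ has the required property. $\square$

**Comment.** In our applications, $X$ is a closed subset of a finite union of points and intervals, so the compactness just used is Helly's selection theorem.

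*2. A First-Order Expansion.* The following standard estimate is needed only in Sect. 4. Write $d(u):=\operatorname{meas}\{t:u(t)\ne\bar u(t)\}$.

**Proposition 3.1** *As $d(u)\to0$, uniformly in $a\in K$ and $u\in\mathcal U$,*
$$\varphi_a(x_u(\tau_a))=c_a+L_a(u)+o(d(u)).$$

*Proof* Let $\kappa$ bound $|f|$ and $|\nabla_xf|$ on $B\times\Omega$, and put $\xi:=x_u-\bar x$. Then $|\dot\xi|\le\kappa|\xi|+2\kappa\mathbf 1_{\{u\ne\bar u\}}$, so $\|\xi\|_\infty\le2\kappa e^\kappa d(u)$ by Gronwall's inequality. Write
$$\dot\xi=\nabla_xf(\bar x,\bar u)\xi+\Delta f(t,u(t))+\rho,\qquad \rho:=f(x_u,u)-f(\bar x,u)-\nabla_xf(\bar x,\bar u)\xi .$$
Where $u=\bar u$, uniform continuity of $\nabla_xf$ on $B\times\Omega$ gives $|\rho|=o(d(u))$. On the remaining set, which has measure $d(u)$, we have $|\rho|\le2\kappa\|\xi\|_\infty$. Hence $\int_0^1|\rho|\,dt=o(d(u))$, and variation of constants yields
$$\xi(\tau_a)=\int_0^{\tau_a}S(\tau_a,t)\Delta f(t,u(t))\,dt+o(d(u)).$$
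Now expand $\varphi_a$ to first order about $\bar x(\tau_a)$. The remainder is uniform in $a$, because the $\varphi_a$ range over finitely many $C^1$ functions. $\square$

## 4 Necessary Conditions of Optimality

We state the three conditions for (S); those for (P) are the case $N_s=0$. The labels (FM), (IM) and (MP) refer to the conclusions of the theorems below, which make sense at any admissible process.

**Theorem 4.1 (First-Order Minimax Condition)** *Assume (H1)–(H2), and let $(\bar x,\bar u)$ be a minimizer for (S). Then, for a.e. $t\in[0,1]$,*
$$\max_{a\in A(t)}\Delta f(t,v)\cdot p_a(t)\ge0\quad\text{for all }v\in\Omega.\tag{FM}$$

*Proof* We use a single needle, as in [9]. Let $t\in(0,1)$ be a Lebesgue point of $s\mapsto f(\bar x(s),\bar u(s))$, and suppose that the inequality fails at $t$ for some $v$. The continuous function $a\mapsto\min\{c_a,\ \Delta f(t,v)\cdot p_a(t)\}$ is then negative on the compact set $\{a\in K:\tau_a\ge t\}$. So it is at most $-\gamma$ there, for some $\gamma>0$.

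Let $u_\sigma$ equal $v$ on $[t,t+\sigma]$ and $\bar u$ elsewhere. Constraints with $\tau_a\le t$ are unaffected. If $\tau_a>t$, put $\sigma':=\min\{\sigma,\tau_a-t\}$, so that $x_{u_\sigma}(\tau_a)=x_{u_{\sigma'}}(\tau_a)$. Proposition 3.1, applied to $u_{\sigma'}$, and the Lebesgue point property give
$$\varphi_a(x_{u_\sigma}(\tau_a))=c_a+\sigma'\big(\Delta f(t,v)\cdot p_a(t)+o(1)\big)\quad\text{as }\sigma\downarrow0,$$
uniformly in $a$. Here $c_a\le0$, the bracket is bounded, and either $c_a\le-\gamma$ or $\Delta f(t,v)\cdot p_a(t)\le-\gamma$. For small $\sigma$, the right side is therefore negative for all $a$ with $\tau_a>t$. Thus $(x_{u_\sigma},u_\sigma)$ is admissible and has lower cost, a contradiction. $\square$

**Theorem 4.2 (Integral First-Order Minimax Condition)** *Assume (H1)–(H2), and let $(\bar x,\bar u)$ be a minimizer for (S). Then*
$$\max_{a\in A}L_a(u)\ge0\quad\text{for all }u\in\mathcal U.\tag{IM}$$

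*Proof* By optimality, $\max_{a\in K}\varphi_a(x_u(\tau_a))\ge0$ for all $u$. Fix $\eta>0$, and choose $\delta>0$ so that the remainder in Proposition 3.1 is at most $\eta\,d(u)$ whenever $d(u)\le\delta$. Adjoin an isolated point $*$ to $K$, and set
$$F_a(u):=c_a+L_a(u)+\eta\,d(u)\quad(a\in K),\qquad F_*(u):=d(u)-\delta .$$
These functionals have the form required in Lemma 3.1, because $d(u)$ is the integral of an indicator function. Their maximum is nonnegative for every $u$: use $F_*$ if $d(u)>\delta$, and the choice of $\delta$ otherwise.

Let $\mu$ be the measure given by the lemma. The function $a\mapsto F_a(\bar u)$ is zero on $A$ and negative elsewhere, so $\mu$ is concentrated on $A$. Consequently, for every $u$,
$$\max_{a\in A}L_a(u)\ge\int_AL_a(u)\,d\mu(a)\ge-\eta\,d(u)\ge-\eta .$$
Now let $\eta\downarrow0$. $\square$

**Theorem 4.3 (Minimum Principle)** *Assume (H1)–(H2), and let $(\bar x,\bar u)$ be a minimizer for (S). Then there is a Borel probability measure $\mu$ on $A$ such that, for a.e. $t\in[0,1]$,*
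$$\Delta f(t,v)\cdot p^\mu(t)\ge0\quad\text{for all }v\in\Omega.\tag{MP}$$

This follows from Theorem 4.2 and Theorem 5.1(i) below.

**Comments.**

1. To recover the usual form of (MP), put $\lambda_j:=\mu(\{j\})$, and let $\nu_k$ be the restriction of $\mu$ to $\{k\}\times[0,1]$. Then
$$p^\mu(t)=S^T(1,t)\sum_{j=0}^r\lambda_j\nabla g_j(\bar x(1))+\sum_{k=1}^{N_s}\int_{[t,1]}S^T(s,t)\nabla h_k(\bar x(s))\,d\nu_k(s).$$
The multipliers $(\lambda,\nu)$ are nonnegative, not all zero, and carried by the cost and the active constraints. Conversely, any such multipliers give a probability measure on $A$ after division by their total mass. So (MP) is the condition of [9, Thms. 4.3 and 7.3].

2. In the displayed statement of [9, Thm. 7.1], the state constraint term has $\Delta f$ evaluated at the constraint time. We evaluate it at the needle time $t$, as in inequality (20) of the proof given there. Theorem 5.1 holds under either reading, because we test (FM) only at times $t$ for which no state constraint is active on $[t,1]$.

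## 5 Relations Between the Necessary Conditions

The next theorem comprises Theorems 5.1 and 7.4 of [9].

**Theorem 5.1** *Assume (H1)–(H2).*

*(i): An admissible process for (S), or for (P), satisfies (IM) if and only if it satisfies (MP).*

*(ii): For (P), either of these conditions implies (FM). The implication is strict: for suitable data, a non-minimizing admissible process satisfies (FM) but neither (IM) nor (MP).*

*(iii): For (S), neither of (FM) and (MP) implies the other. For suitable data, a non-minimizing admissible process satisfies (FM) but not (MP). For other data, such a process satisfies (MP) but not (FM).*

*Proof* (i): If (MP) holds, then (1) shows that the $\mu$-average of $a\mapsto L_a(u)$ is nonnegative for each $u$. So is its maximum, which is (IM).

Conversely, assume (IM). Apply Lemma 3.1 with $X=A$ and $F_a=L_a$, that is, with $\ell_a(t,v)=\mathbf 1_{\{t\le\tau_a\}}\Delta f(t,v)\cdot p_a(t)$. By (1), the resulting measure $\mu$ satisfies
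$$\int_0^1\Delta f(t,u(t))\cdot p^\mu(t)\,dt\ge0\quad\text{for all }u\in\mathcal U.$$
Given $v\in\Omega$, take $u=v$ on the set $\{t:\Delta f(t,v)\cdot p^\mu(t)<0\}$ and $u=\bar u$ elsewhere. The inequality shows that this set is null. Letting $v$ run through a countable dense subset of $\Omega$, and using continuity in $v$, we obtain (MP).

(ii): For (P) we have $A(t)=A$. Hence $\Delta f(t,v)\cdot p^\mu(t)$ is an average of the numbers whose maximum appears in (FM), and (MP) implies (FM). Strictness is shown by Proposition 6.1.

(iii): For the first assertion, add the inactive state constraint $h_1\equiv-1$ to the problem of Proposition 6.1. The second assertion is Proposition 7.1. $\square$

## 6 Example One

This is the example of [9, Sect. 6], with the cost and constraint rescaled. Let $e_1,e_2$ be the unit coordinate vectors of $\mathbb R^2$, and consider

$$
\begin{cases}
\text{Minimize } x_1(1)-2x_2(1)\text{ subject to}\\
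\dot x=u,\quad u(t)\in\{0,e_1,e_2\},\quad x(0)=0,\\
x_2(1)-2x_1(1)\le0 .
\end{cases}
$$

The data satisfy (H1)–(H2). Take $(\bar x,\bar u)\equiv(0,0)$.

**Proposition 6.1** *The admissible process $(\bar x,\bar u)$ satisfies (FM). It is not a minimizer, and it violates (IM) and (MP).*

*Proof* Here $A=\{0,1\}$, $\Delta f(t,v)=v$, $p_0\equiv(1,-2)$ and $p_1\equiv(-2,1)$. The maximum in (FM) is $0$ for $v=0$, and $1$ for $v=e_1$ or $v=e_2$. So (FM) holds.

Let $u=e_1$ on $[0,\frac12]$ and $u=e_2$ on $(\frac12,1]$. Then $x_u(1)=(\frac12,\frac12)$, and
$$g_j(x_u(1))=L_j(u)=-\tfrac12\quad\text{for }j=0,1.$$
Thus $(x_u,u)$ is admissible with lower cost, and (IM) fails. By Theorem 5.1(i), so does (MP). $\square$

## 7 Example Two

The following problem, taken from [9, Sect. 8], also satisfies (H1)–(H2):

$$
\begin{cases}
\text{Minimize } x_1(1)\text{ subject to}\\
\dot x_1=x_2,\quad\dot x_2=u,\quad u(t)\in[-1,1],\quad x(0)=(-\tfrac18,\tfrac12),\\
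x_1(t)\le0\quad\text{for all }t\in[0,1].
\end{cases}
$$

Take $\bar u=-1$ on $[0,\frac12]$ and $\bar u=-\frac12$ on $(\frac12,1]$. On these intervals, $\bar x_1(t)$ equals $-\frac12(t-\frac12)^2$ and $-\frac14(t-\frac12)^2$, respectively. The process is admissible, and the state constraint is active only at $t=\frac12$.

**Proposition 7.1** *The process $(\bar x,\bar u)$ satisfies (MP). It is not a minimizer, and it violates (FM).*

*Proof* The active set is $A=\{0,b\}$, where $b=(1,\frac12)$. For both indices $p_a(t)=(1,\tau_a-t)$, so
$$\Delta f(t,v)\cdot p_a(t)=(v-\bar u(t))(\tau_a-t).$$
Let $\mu$ be the unit mass at $b$. Then $\Delta f(t,v)\cdot p^\mu(t)$ equals $(v+1)(\frac12-t)\ge0$ for $t\le\frac12$, and is zero for $t>\frac12$. So (MP) holds.

For $t\in(\frac12,1)$ we have $A(t)=\{0\}$, and $\Delta f(t,-1)\cdot p_0(t)=-\frac12(1-t)<0$. So (FM) fails.

Finally, the control $u\equiv-1$ gives $x_1(t)=-\frac12(t-\frac12)^2\le0$. It is admissible, and its cost $-\frac18$ is lower than $\bar x_1(1)=-\frac1{16}$. $\square$

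## Conclusions

Under (H1)–(H2), the equivalence of the integral minimax condition and the minimum principle follows from expanding a square and summing over a partition of the time interval. The variations are never combined with one another; only the inequalities they yield are added, and this is why no convexification is needed. Applied with one extra index, the same lemma proves that the integral condition is necessary, and so gives a self-contained derivation of the state constrained minimum principle. The argument relies on the constraints being inequalities, as they are in [9]. It does not address endpoint equality constraints.
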